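# ON THE LOSS OF Q-SUPERLINEAR CONVERGENCE IN THE BFGS METHOD FOR SEMI-INFINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Newton method of Polak, Mayne and Higgins for minimizing $\max_{t\in[0,1]}\phi(x,t)$ over $x\in\mathbb R^n$ uses one Hessian for each $t$. It converges Q-superlinearly whether or not the interval is discretized. We ask whether this remains true when each Hessian is replaced by its own BFGS approximation. We assume uniform strong convexity, bounded Hessians which are Lipschitz in $x$ and $t$, and exact solution of the subproblems.

With an Armijo rule and a safeguard which acts only finitely often, the method converges globally. It converges Q-superlinearly on every finite grid, and on the whole interval if $n\le2$. For every $n\ge3$, Q-superlinear convergence can fail, even when $\phi$ is quadratic in $x$ and infinitely differentiable in $t$. For each $\delta>0$, the ratio of successive errors exceeds $\delta$ in only $O(\sqrt k)$ of the first $k$ iterations, and no exponent smaller than $1/2$ is valid in all dimensions. A scaled update, which requires bounds on two problem constants, restores local Q-superlinear convergence in every dimension.

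## KEY WORDS

BFGS method, semi-infinite optimization, minimax problems, superlinear convergence, mesh independence.

## 1. INTRODUCTION

This paper has two aims. The first is to show that a quasi-Newton method can be Q-superlinearly convergent on every discretization of a semi-infinite minimax problem, and yet not on the problem itself. The second is to determine when, and by how much, this can happen.

In [13], Polak, Mayne and Higgins minimize $\max_t\phi(x,t)$ by repeatedly minimizing the maximum of the second order expansions of the functions $\phi(\cdot,t)$. They obtain the Q-rate $3/2$ without any assumption on the set of maximizers, which may be a continuum. Their analysis was extended to generalized minimax problems in [14]. It is natural to replace each Hessian in this method by a matrix $B_i(t)$, updated by the BFGS formula from gradients which the method computes anyway.

For a single function, the Q-superlinear convergence of the BFGS method is classical [2, 4], and error bounds of the form $(C/k)^{k/2}$ are known [7, 17]. One matrix per function is used, with Q-superlinear convergence, for finite sums [6] and for finitely many objectives [15]. These results rest on the fact that the error of each matrix, in the direction of the step, tends to zero. For finitely many matrices this convergence is automatically uniform. For a continuum of matrices, uniformity is the whole question.

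A continuum of small matrices also occurs in pointwise quasi-Newton methods for optimal control [8], and superlinear convergence is known to fail in Hilbert space [18]. In both cases the unknown is infinite dimensional. Here three variables suffice for failure. We are not aware of earlier work on this question.

Let $r_i$ denote the ratio of successive distances to the solution $x^*$. Under Assumptions 2.1 and 3.1 below, which are among those of [13], we prove the following for a safeguarded BFGS method with exact subproblems.

*(i)* The sum $\sum_{i<k}r_i^2$ is $O(\sqrt k)$, uniformly over all grids. It is bounded if the grid is finite, if $n\le2$, or if $\phi(x^*,\cdot)$ has finitely many maximizers, each of finite order.

*(ii)* For every $n\ge3$ there is an infinitely differentiable problem on which $r_i$ does not tend to zero.

*(iii)* For every $n\ge4$ there is a problem, Lipschitz in $t$, on which $r_i$ exceeds a fixed positive number in at least $ck^{(n-3)/(2n+3)}$ of the first $k$ iterations, for infinitely many $k$. This exponent tends to $1/2$ as $n\to\infty$.

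Our upper bounds use the function approximation technique of [13]. In our examples the iterates are prescribed first and the problem is fitted to them, as in [10, 11]. Three further ideas are borrowed. Many slowly turning projections act as a rotation, as in the quantum Zeno effect [1]. One input can steer differently the members of a family of slightly different systems [9]. Indices can be sorted cheaply by residue classes, as in the fast Fourier transform [3].

In Section 2 we state the method and prove its global convergence. Section 3 contains the upper bounds and Section 4 the examples. In Section 5 we show that keeping the matrices below the Hessians restores local Q-superlinear convergence. Section 6 contains our conclusions.

## 2. THE BFGS METHOD

Let $T\subset[0,1]$ be nonempty and compact. We consider the problem

$$\mathbf P:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad\psi(x)\triangleq\max_{t\in T}\phi(x,t).\tag{2.1}$$

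The main cases are $T=[0,1]$ and the grids $T_N\triangleq\{0,1/N,\dots,1\}$. A maximum over several families $\phi^j$, as in [13], is included: place the families on disjoint subintervals and interpolate linearly between them.

**Assumption 2.1:** The functions $\phi$, $\nabla_x\phi$ and $\phi_{xx}$ are continuous on $\mathbb R^n\times[0,1]$. There are constants $0<m\le M$ and $L\ge0$ such that, for all $x,x',t$,

$$mI\le\phi_{xx}(x,t)\le MI,\qquad\|\phi_{xx}(x,t)-\phi_{xx}(x',t)\|\le L\|x-x'\|.\quad\square$$

Let $x^*$ solve $\mathbf P$, and let $\psi^*\triangleq\psi(x^*)$ and $H(t)\triangleq\phi_{xx}(x^*,t)$. Since $0\in\partial\psi(x^*)$ (see [12]), there is a finite convex combination $\Phi\triangleq\sum_j\mu_j\phi(\cdot,t_j^*)$, with $t_j^*\in T$, such that $\Phi(x^*)=\psi^*$ and $\nabla\Phi(x^*)=0$. Hence

$$\psi(x)\ge\Phi(x)\ge\psi^*+\tfrac m2\|x-x^*\|^2.\tag{2.2}$$

We write the BFGS formula as

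$$U(B,s,y)\triangleq B-\frac{Bss^TB}{\langle s,Bs\rangle}+\frac{yy^T}{\langle s,y\rangle}.$$

Given a point $x_i$ and matrices $B_i(t)$, we define

$$\hat\phi_i(x,t)\triangleq\phi(x_i,t)+\langle\nabla_x\phi(x_i,t),x-x_i\rangle+\tfrac12\langle x-x_i,B_i(t)(x-x_i)\rangle$$

and $\hat\psi_i(x)\triangleq\max_{t\in T}\hat\phi_i(x,t)$.

**Algorithm 2.1 (Global BFGS Method).**

*Data:* $x_0\in\mathbb R^n$, $\alpha,\beta\in(0,1)$, $b>0$, $\xi\ge2$, $K\ge0$; $\xi_i\triangleq\xi(i+1)^{1/4}$.

*Step 0:* Set $i=0$ and $B_0(t)=bI$.

*Step 1:* Compute $h_i=\arg\min_h\hat\psi_i(x_i+h)$ and $\theta_i=\hat\psi_i(x_i+h_i)-\psi(x_i)$. Stop if $h_i=0$.

*Step 2:* Compute the largest $\lambda_i\in\{1,\beta,\beta^2,\dots\}$ such that $\psi(x_i+\lambda_ih_i)-\psi(x_i)\le\alpha\lambda_i\theta_i$.

*Step 3:* Set $s_i=\lambda_ih_i$, $x_{i+1}=x_i+s_i$, and

$$B_i^+(t)=e^{-K\|s_i\|}\,U\big(B_i(t),\,s_i,\,\nabla_x\phi(x_{i+1},t)-\nabla_x\phi(x_i,t)\big).$$

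*Step 4:* If $(b/\xi_{i+1})I\le B_i^+(t)\le b\xi_{i+1}I$ for all $t\in T$, set $B_{i+1}=B_i^+$. Else reset $B_{i+1}(t)=bI$. Increase $i$ by one and go to Step 1. □

**Comment 2.1:** The BFGS method proper has $K=0$; positive $K$ is needed only in Section 5. Step 4 secures global convergence. We will see that it resets the matrices only finitely often, and never in our examples. □

The algorithm stops exactly when $x_i=x^*$, and we consider only runs in which this does not happen. Let

$$d_i\triangleq\|x_i-x^*\|,\qquad r_i\triangleq d_{i+1}/d_i,\qquad u_i\triangleq h_i/\|h_i\|,\qquad v_i\triangleq x_i+h_i-x^*.$$

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $n$, on the constants in the assumptions, on $\alpha,\beta,b,\xi,K$, and on a bound for $\max_{t\in[0,1]}\|\nabla_x\phi(x_0,t)\|$. They do not depend on $T$ or on the iteration number.

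**Lemma 2.1:** Suppose that Assumption 2.1 holds. Then $d_i\le Ce^{-c\sqrt i}$.

**Proof:** Let $\Delta_i\triangleq\psi(x_i)-\psi^*$. By strong convexity, $\Delta_0\le C$. We have $\hat\psi_i(x)\le\psi(x)+\frac12b\xi_i\|x-x_i\|^2$. Setting $x=x_i+\eta(x^*-x_i)$, with $\eta\in[0,1]$, and using (2.2), we obtain

$$\theta_i\le-\eta\Delta_i+\eta^2b\xi_i\Delta_i/m.$$

Hence $\theta_i\le-c\Delta_i/\xi_i$. Strong convexity of $\hat\psi_i$ gives $\theta_i\le-b\|h_i\|^2/(2\xi_i)$. Therefore, for $\lambda\in[0,1]$,

$$\psi(x_i+\lambda h_i)-\psi(x_i)\le\lambda\theta_i+\tfrac M2\lambda^2\|h_i\|^2\le\lambda\theta_i(1-\lambda M\xi_i/b),$$

so that $\lambda_i\ge c/\xi_i$. Thus $\Delta_{i+1}\le(1-c/\sqrt{i+1})\Delta_i$, and the result follows from (2.2). □

For a positive definite $G$, let $P(G,s)\triangleq I-Gss^T/\langle s,Gs\rangle$. With $P=P(G,s)$, the inverse form of the update is

$$U(B,s,Gs)^{-1}=P^TB^{-1}P+\frac{ss^T}{\langle s,Gs\rangle}=G^{-1}+P^T(B^{-1}-G^{-1})P.\tag{2.3}$$

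Comparing the middle expression with its value $G^{-1}$ at $B=G$, we recover a known property (see [5, 17]): for $\gamma\ge1$,

$$B\le\gamma G\ \Rightarrow\ U(B,s,Gs)\le\gamma G,\qquad B\ge G/\gamma\ \Rightarrow\ U(B,s,Gs)\ge G/\gamma.\tag{2.4}$$

For $t\in[0,1]$, let $P_i(t)\triangleq P(H(t),u_i)$ and $Q_{il}(t)\triangleq P_{i-1}(t)\cdots P_l(t)$, with $Q_{ll}=I$. Each $P_i(t)$ is an orthogonal projection for the norm $\|z\|_*\triangleq\langle z,H(t)^{-1}z\rangle^{1/2}$, and

$$\|P_i(t)z\|_*^2=\|z\|_*^2-\frac{\langle u_i,z\rangle^2}{\langle u_i,H(t)u_i\rangle}.\tag{2.5}$$

In particular, $\|Q_{il}(t)\|\le\sqrt{M/m}$.

**Lemma 2.2:** Suppose that Assumption 2.1 holds, that Step 2 is replaced by any choice of $\lambda_i\in(0,1]$, and that $d_0+\dots+d_k\le C$. Then there are numbers $f_l\ge0$, not depending on $k$, with $f_0+\dots+f_k\le C$, such that for all $i\le k$, $t\in T$ and $\eta\in[0,1]$,

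$$cI\le B_i(t)\le CI,\qquad\|h_i\|\le Cd_i,\tag{2.6a}$$

$$|(\hat\phi_i-\phi)(x_i+h_i-\eta v_i,t)|\le C\big[(\epsilon_i(t)+d_i)\|h_i\|^2+\eta^2\|v_i\|^2\big],\tag{2.6b}$$

where

$$\epsilon_i(t)\triangleq\sum_{l\le i}f_l\|Q_{il}(t)^Tu_i\|^2.\tag{2.6c}$$

**Proof:** We suppress $t$. The gradient difference in Step 3 is $G_is_i$, where $G_i$ is the mean of $\phi_{xx}$ over the segment $[x_i,x_{i+1}]$. We have $\|G_i-H\|+\|s_i\|\le C(d_i+d_{i+1})$.

If $H/\gamma\le B_i\le\gamma H$, then by (2.4) the same bounds hold for $B_i^+$, with $\gamma$ multiplied by $e^{C(d_i+d_{i+1})}$. Hence the matrices $B_i$, $i\le k$, and $B_i^+$, $i<k$, lie between $cI$ and $CI$. Since $\xi_i\to\infty$, resets occur only for $i\le C$. Next,

$$\psi^*+Cd_i^2\ge\hat\psi_i(x^*)\ge\sum_j\mu_j\hat\phi_i(x_i+h_i,t_j^*)\ge\psi^*-Md_i\|h_i\|+c\|h_i\|^2,$$

which completes the proof of (2.6a).

Let $D_i\triangleq H-HB_i^{-1}H$, $F_0\triangleq D_0$, $F_{i+1}\triangleq D_{i+1}-P_iD_iP_i^T$, and $f_l\triangleq\max_{t\in T}\|F_l\|$. By (2.3) and the identity $HP_i^T=P_iH$, we have $f_{i+1}\le C(d_i+d_{i+1})$ when there is no reset. In all cases $f_l\le C$. Hence $\sum_{l\le k}f_l\le C$.

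Since $D_i=\sum_{l\le i}Q_{il}F_lQ_{il}^T$, we obtain $|\langle u_i,D_iu_i\rangle|\le\epsilon_i$ and, by the Cauchy-Schwarz inequality, $\|D_iu_i\|^2\le C\epsilon_i$. The matrix $E_i\triangleq B_i-H$ satisfies $E_i=B_iH^{-1}D_i=D_i+D_iH^{-1}E_i$. Therefore

$$|\langle u_i,E_iu_i\rangle|+\|E_iu_i\|^2\le C\epsilon_i.\tag{2.7}$$

Finally, let $p=h_i-\eta v_i$, so that $\|p\|\le Cd_i$. By Taylor's formula,

$$|(\hat\phi_i-\phi)(x_i+p,t)-\tfrac12\langle p,E_ip\rangle|\le Cd_i\|p\|^2.$$

Expanding the quadratic form and using (2.7), we obtain (2.6b). □

By Lemma 2.1, the conclusions of Lemma 2.2 hold for Algorithm 2.1 for all $k$.

## 3. THE RATE OF CONVERGENCE

We must estimate the maximum of $\epsilon_i(t)$ over $t$. For $n\ge3$ we use the following hypothesis, which appears in [13] as a means of controlling discretization errors.

**Assumption 3.1:** There is an $L'<\infty$ such that $\|\phi_{xx}(x,t)-\phi_{xx}(x,t')\|\le L'|t-t'|$ for all $x,t,t'$. □

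**Lemma 3.1:** Suppose that Assumption 2.1 holds. Let $a,u_0,u_1,\dots$ be arbitrary unit vectors, and let $\omega_i(t)\triangleq\langle u_i,Q_{i0}(t)a\rangle$.

*(a)* For every $t$, $\sum_i\omega_i(t)^2\le C$.

*(b)* If $n\le2$, then $\sum_i\max_t\omega_i(t)^2\le C$.

*(c)* If Assumption 3.1 holds, then $\omega_i$ has Lipschitz constant $C\sqrt{i+1}$. Moreover, $\sum_{i<k}\max_{t\in W}\omega_i(t)^2\le C$ for every closed interval $W\subset[0,1]$ of length at most $k^{-1/2}$.

**Proof:** Let $z_i\triangleq Q_{i0}a$. Part *(a)* follows by summing (2.5) with $z=z_i$.

*(b)* If $n=1$, then $z_i=0$ for $i\ge1$. Let $n=2$ and $i\ge1$. Since $z_i\perp u_{i-1}$, we have $\omega_i^2=\gamma_i\|z_i\|^2$, where $\gamma_i\triangleq1-\langle u_i,u_{i-1}\rangle^2$ does not depend on $t$. By (2.5), $\|z_{i+1}\|_*^2\le(1-m\gamma_i/M)\|z_i\|_*^2$. Hence

$$\max_t\omega_i(t)^2\le\frac Mm\,\gamma_i\prod_{1\le j<i}(1-m\gamma_j/M).$$

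The sum of the right hand sides telescopes and is at most $(M/m)^2$.

*(c)* Let $p_i\triangleq Hu_i/\langle u_i,Hu_i\rangle$, so that $z_{i+1}=z_i-\omega_ip_i$. These functions are Lipschitz in $t$. At any $t$ where $H$ is differentiable,

$$z_{i+1}'=P_iz_i'-\omega_ip_i',\qquad z_0'=0,\qquad\omega_i'=\langle u_i,z_i'\rangle.$$

By *(a)*, $A\triangleq\sum_{i<k}|\omega_i|\,\|p_i'\|_*\le C\sqrt k$. Also $\|z_i'\|_*\le A$ for $i\le k$. Applying (2.5) to $z_i'$, we get

$$\frac{(\omega_i')^2}M\le\|z_i'\|_*^2-\|P_iz_i'\|_*^2\le\|z_i'\|_*^2-\|z_{i+1}'\|_*^2+2A|\omega_i|\,\|p_i'\|_*.$$

Thus $\sum_{i<k}(\omega_i')^2\le2MA^2\le Ck$ almost everywhere, which gives the Lipschitz constant. The last assertion follows by fixing $t_0\in W$ and summing the inequalities

$$\max_W\omega_i^2\le2\omega_i(t_0)^2+2|W|\int_W(\omega_i')^2\,dt.\quad\square$$

Apply Lemma 3.1 to the shifted sequences $u_l,u_{l+1},\dots$, let $a$ run through an orthonormal basis, and sum with the weights $f_l$. This shows that the three bounds on sums hold with $\epsilon_i$ in place of $\omega_i^2$. Under Assumption 3.1, it also shows that $\epsilon_i$ has Lipschitz constant $C\sqrt{i+1}$.

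**Theorem 3.1:** Suppose that Assumption 2.1 holds and that $\{x_i\}$ is constructed by Algorithm 2.1.

*(a)* If $n\le2$, then $\sum_ir_i^2\le C$. In particular, $x_i\to x^*$ Q-superlinearly.

*(b)* Suppose that Assumption 3.1 holds. Let $Z\subset[0,1]$ be a nonempty closed set such that, for some $a,p>0$,

$$\psi^*-\phi(x^*,t)\ge a\operatorname{dist}(t,Z)^p,\quad\forall t\in T.\tag{3.1}$$

Let $\mathcal N_k(Z)$ be the least number of intervals of length $k^{-1/2}$ which cover $Z$. Then, with $C$ depending also on $a$ and $p$,

$$\sum_{i<k}r_i^2\le C\,\mathcal N_k(Z),\quad\forall k\ge1.\tag{3.2}$$

**Proof:** Let $\bar x\triangleq x_i+h_i$. Let $T^i$ be the set of $t\in T$ which attain the maximum in $\psi(x)$ or in $\hat\psi_i(x)$ for some $x\in[x^*,\bar x]$. Put $\delta_i\triangleq d_i+\sup_{T^i}\epsilon_i$. By (2.6b),

$$|(\hat\psi_i-\psi)(\bar x-\eta v_i)|\le C(\delta_i\|h_i\|^2+\eta^2\|v_i\|^2).\tag{3.3}$$

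Since $\bar x$ minimizes $\hat\psi_i$, convexity and (2.2) give

$$\tfrac12\eta m\|v_i\|^2\le\psi(\bar x)-\psi(\bar x-\eta v_i)\le C(\delta_i\|h_i\|^2+\eta^2\|v_i\|^2).$$

Taking $\eta$ to be a small constant and using (2.6a), we obtain $\|v_i\|^2\le C\delta_id_i^2$.

By (2.6a), $\theta_i\le-c\|h_i\|^2$. Hence (3.3), with $\eta=0$, shows that $\lambda_i=1$ whenever $\delta_i$ is below a suitable positive constant. For all other $i$ we have $r_i\le C$, by (2.6a). In both cases,

$$r_i^2\le C\delta_i.\tag{3.4}$$

Part *(a)* now follows from Lemmas 2.1 and 3.1*(b)*.

For *(b)*, note that on $[x^*,\bar x]$ both $\phi(\cdot,t)$ and $\hat\phi_i(\cdot,t)$ differ from $\phi(x^*,t)$ by at most $Cd_i$, uniformly in $t$. Hence $\psi^*-\phi(x^*,t)\le Cd_i$ on $T^i$. By (3.1), $T^i$ lies within $Cd_i^{1/p}$ of $Z$, and so

$$\delta_i\le\max_Z\epsilon_i+d_i+C\sqrt{i+1}\,d_i^{1/p}.$$

The last two terms have bounded sums, by Lemma 2.1. The sum of the first over $i<k$ is at most $C\mathcal N_k(Z)$, by Lemma 3.1*(c)*. □

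Condition (3.1) always holds with $Z=T$. This gives the first two parts of the following result; the third uses a finite $Z$.

**Corollary 3.1:** Suppose that Assumptions 2.1 and 3.1 hold.

*(a)* For every $T$, $\sum_{i<k}r_i^2\le C\sqrt k$. Thus at most $C\sqrt k/\delta^2$ of the first $k$ iterations have $r_i\ge\delta$.

*(b)* For $T=T_N$, $\sum_ir_i^2\le CN$, and the convergence is Q-superlinear.

*(c)* The convergence is Q-superlinear whenever (3.1) holds with a finite $Z$. This is the case if $T=[0,1]$ and $\phi(x^*,\cdot)$ is real analytic and not constant on $[0,1]$. □

## 4. LOSS OF Q-SUPERLINEAR CONVERGENCE

In this section $T=[0,1]$, $b=1$, $K=0$, and $e_0,\dots,e_{n-1}$ is the standard basis of $\mathbb R^n$. Fix $\varepsilon\in(0,1/2]$ and an interval $[\tau_*,\bar\tau]\subset(\pi/4,\pi/2)$, of positive length, on which $\kappa_\tau\triangleq1-\cot^2\tau\le\varepsilon$. Our Hessians will be

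$$H_\tau\triangleq\operatorname{diag}(\cot^2\tau,1,\dots,1),\qquad\tau\in[\tau_*,\bar\tau].$$

Given unit vectors $u_k$, let $B_0^\tau=I$ and $B_{k+1}^\tau=U(B_k^\tau,u_k,H_\tau u_k)$. The update is unchanged if $u_k$ is multiplied by a nonzero scalar. Let $w_0^\tau=e_0$, and let $w_{k+1}^\tau$ be the Euclidean projection of $w_k^\tau$ onto $(H_\tau^{1/2}u_k)^\perp$. We call $w_k^\tau$ the *state* of $\tau$.

By (2.3), $H_\tau^{1/2}(B_k^\tau)^{-1}H_\tau^{1/2}=I-\kappa_\tau w_k^\tau(w_k^\tau)^T$. Hence

$$E_k^\tau\triangleq B_k^\tau-H_\tau=\frac{\kappa_\tau}{1-\kappa_\tau\|w_k^\tau\|^2}\,H_\tau^{1/2}w_k^\tau(w_k^\tau)^TH_\tau^{1/2},\qquad0\le E_k^\tau\le2\varepsilon I.\tag{4.1}$$

We first construct directions which meet the states of different parameters at different times.

**Lemma 4.1:** Let $n\ge3$. There exist a strictly decreasing sequence $\tau_\nu\to\tau_*$ in $[\tau_*,\bar\tau]$, unit vectors $u_k$, and an infinite set $S$ of positive integers, no two consecutive, such that:

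*(i)* $\|w_k^{\tau_*}\|\ge1/2$ for all $k$;

*(ii)* if $k\in S$, then $u_{k+1}=u_k\in\{e_1,\dots,e_{n-1}\}$, and $\langle w_k^{\tau_\nu},u_k\rangle\ge1/2$ for some $\nu$.

In addition, either one of the following can be arranged:

*(A)* $\tau_\nu-\tau_*\le2^{-\nu}$ for all $\nu$;

*(B)* provided that $n\ge4$, $\#(S\cap[0,k))\ge ck^{(n-3)/(2n+3)}$ for infinitely many $k$.

**Proof:** We describe each block of consecutive directions by an ideal action on states and an error. Projections are nonexpansive, so the error after several blocks is at most the sum of the errors which the blocks make on the ideal states.

*(a) Sweeps.* Divide a great circle arc, starting at $u$ and of length at most $2\pi$, into $J$ equal parts. Use the successive endpoints as directions. Their normalized images under $H_\tau^{1/2}$ lie in order on a great circle arc, at angular distances $\gamma_j\le C/J$.

Let $w\perp H_\tau^{1/2}u$ and $\|w\|\le1$. The projections fix the component of $w$ orthogonal to the plane of the image arc. They rotate the other component along the arc and multiply it by $\prod_j\cos\gamma_j=1-O(1/J)$. Thus the sweep acts on $w$ as the rotation along the image arc, with error $O(1/J)$.

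*(b) Gates.* Let $a,a'$ be orthonormal vectors in $e_0^\perp$. A gate consists of three sweeps around one of the loops

$$e_0\to a\to a\cos\eta+a'\sin\eta\to e_0,\tag{4.2a}$$

$$e_0\to(e_0+a)/\sqrt2\to a'\to e_0.\tag{4.2b}$$

In (4.2a), $\eta$ is a fixed angle and the middle arc lies in the plane $(a,a')$. The three ideal rotations act by

$$a\mapsto-e_0\mapsto-e_0\mapsto a\cos\eta+a'\sin\eta,$$

and together they take $a'$ to $a'\cos\eta-a\sin\eta$.

In (4.2b), the image of the second vertex is $v=e_0\cos\tau+a\sin\tau$. The first rotation takes $a$ to $a\cos\tau-e_0\sin\tau$. The second fixes this vector and takes $a'$ to $-v$. The third takes $e_0$ to $-a'$ and fixes $a$. The result is

$$a\mapsto a\cos\tau+a'\sin\tau,\qquad a'\mapsto a'\cos\tau-a\sin\tau.$$

Thus, on states in $e_0^\perp$, the two gates rotate the plane $(a,a')$ through $\eta$ and $\tau$, respectively, with error $O(1/J)$. They fix exactly those states in $e_0^\perp$ which are orthogonal to $a$ and $a'$. For any fixed $\tau'$ and positive integer $q$, we can therefore rotate through $q(\tau-\tau')$ with $q+1$ gates.

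*(c) Stages.* For each large integer $R$ we will construct a finite block of directions, called a stage, and a finite set of *targets* in $(\tau_*,\tau_*+2\pi/R]$. If all states start at $e_1$, the stage has two properties. First, the state of $\tau_*$ ends within $C/R$ of $e_1$. Second, each target has its own *marked* step $k$, with $u_{k+1}=u_k\in\{e_1,\dots,e_{n-1}\}$, at which its state is within $C/R$ of $u_k$. Marked steps are never consecutive.

Granting this, begin with a sweep from $-e_1$ to $e_0$ which brings all states within $1/8$ of $e_1$. Then run stages with parameters $R_1,R_2,\dots$, where $\sum_jC/R_j\le1/8$. Choose each $R_j$ so large that its targets lie below $\bar\tau$ and below all earlier targets. By continuity in $\tau$, we can also ensure that their states, when the stage begins, are within $1/8$ of the state of $\tau_*$.

Let $\{\tau_\nu\}$ list the targets in decreasing order, and let $S$ be the set of marked steps. The total error at a marked step is at most $3/8$, which gives *(ii)*. The state of $\tau_*$ has norm at least $3/4$ at the end of every stage. Since norms of states do not increase, *(i)* follows.

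*(d) A stage for (A).* Take the single target $\tau_*+\pi/(2R)$. Rotate the plane $(e_1,e_2)$ through $R(\tau-\tau_*)$, with $J=R^2$. Then use the direction $e_2$ twice, and mark its first use. Rapid growth of the $R_j$ gives *(A)*.

*(e) A stage for (B).* Let $\ell\triangleq n-3$, and let $\tau[j]\triangleq\tau_*+2\pi j/R^{\ell+1}$ for $0\le j<R^\ell$. For $1\le l\le\ell$ and $0\le j_0<R^l$, define the *filter* $(l,j_0)$ to be $(YX)^{R^3}$. Here $X$ rotates the plane $(e_l,e_{l+1})$ through $\eta=\pi/(2R^3)$, and $Y$ rotates the plane $(e_{l+1},e_{n-1})$ through $R^{\ell+1-l}(\tau-\tau[j_0])$. For $\tau=\tau[j]$, the latter angle is $2\pi(j-j_0)/R^l$.

If $j\equiv j_0\pmod{R^l}$, then $Y=I$, and the filter takes $e_l$ to $e_{l+1}$.

Suppose instead that $j\equiv j_0$ modulo $R^{l-1}$, but not modulo $R^l$. Let $z$ be a unit vector on the axis of the three dimensional rotation $YX$. Then $\|Y^{-1}z-z\|=\|Xz-z\|\le\eta$. Hence the component of $z$ orthogonal to $e_l$ has norm at most $\eta/(2\sin(\pi/R))=O(R^{-2})$. Every power of $YX$ therefore moves $e_l$ by $O(R^{-2})$. In this case we let the ideal action fix $e_l$.

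The filter uses at most $3R^{\ell+4-l}$ gates. With $J=R^{\ell+6-l}$, its error is $O(R^{-2})$ in both cases, and it takes at most $9R^{2\ell+10-2l}$ steps. It fixes $0,e_1,\dots,e_{l-1}$ exactly.

Define the block $V(l,j_0)$ recursively. First apply the filter $(l,j_0)$. If $l<\ell$, continue with $V(l+1,j_0+qR^l)$ for $q=0,\dots,R-1$. If $l=\ell$, use the direction $e_{\ell+1}$ twice, and mark its first use.

Suppose that, on entry to $V(l,j_0)$, the ideal states of the $\tau[j]$ satisfy three conditions:

- they all belong to $\{0,e_1,\dots,e_l\}$;
- the state $e_l$ occurs only for $j\equiv j_0\pmod{R^{l-1}}$;
- it occurs for every $j\equiv j_0\pmod{R^l}$.

By downward induction on $l$, the block takes the state of each $j\equiv j_0\pmod{R^l}$ to $e_{\ell+1}$ at a marked step of its own, and then to $0$. It leaves all other ideal states unchanged.

The stage is $V(1,1),\dots,V(1,R-1)$, and its targets are the $\tau[j]$ with $R\nmid j$. The ideal state of $\tau[0]=\tau_*$ remains $e_1$. Each $j$ incurs an error in at most $R$ filters of each level, so its total error is $O(1/R)$.

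There are at most $R^l$ filters of level $l$. The stage thus has $O(R^{2\ell+9})$ steps, of which at least $R^\ell/2$ are marked. Choosing each $R_j$ larger than the number of preceding steps, we obtain *(B)*, since $2\ell+9=2n+3$. □

It remains to construct a problem on which the algorithm generates these directions, up to sign and small perturbations.

**Theorem 4.1:** Let $n\ge3$ and $\varepsilon\in(0,1/2]$. There exist a function $\phi$, quadratic in $x$ with coefficients Lipschitz in $t$, a point $x_0$, and a $\delta>0$ with the following properties. The Hessians satisfy $(1-\varepsilon)I\le\phi_{xx}\le I$. Algorithm 2.1, with $T=[0,1]$, $b=1$, $K=0$ and any $\alpha,\beta,\xi$, takes only unit steps, never resets, and has $r_i\ge\delta$ for infinitely many $i$.

In addition, either one of the following can be arranged:

*(A)* $\phi$ is infinitely differentiable in $(x,t)$;

*(B)* provided that $n\ge4$, $\#\{i<k\mid r_i\ge\delta\}\ge ck^{(n-3)/(2n+3)}$ for infinitely many $k$.

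**Proof:** Take the objects of Lemma 4.1, in the corresponding case, and let $\Theta\triangleq\{\tau_*,\tau_1,\tau_2,\dots\}$. For any sequence of directions, define

$$\Omega_k\triangleq\max_{\tau\in\Theta}\langle u_k,E_k^\tau u_k\rangle,\qquad g_k\triangleq E_k^{\hat\tau_k}u_k,\qquad a_k\triangleq\langle g_k,u_{k+1}\rangle,$$

where $\hat\tau_k$ is a maximizer. By (4.1), $\|g_k\|\le1$.

*(a) The directions.* We perturb the $u_k$ successively, and change their signs, so that

$$\Omega_k>0\ \text{ and }\ a_k>0\quad\text{for all }k,\tag{4.3a}$$

$$a_k\ge\Omega_k/2\ \text{ and }\ \langle g_{k-1},u_{k+1}\rangle>0\quad\text{for }k\in S.\tag{4.3b}$$

Signs do not affect the states. The states change by at most a constant times the sum of the perturbations. We keep this sum so small that $w_k^{\tau_*}\ne0$ for all $k$ and, by (4.1), $\Omega_k\ge\kappa_{\tau_*}/16$ for $k\in S$.

First choose $u_0$ outside the hyperplane $\ker E_0^{\tau_*}$. Suppose that $u_k$ has been chosen with $\Omega_k>0$, so that $g_k\ne0$. If $k\notin S$, move $u_{k+1}$ off the hyperplanes $g_k^\perp$ and $\ker E_{k+1}^{\tau_*}$, and choose its sign to make $a_k>0$. If $k\in S$, take $u_{k+1}$ outside $\ker E_{k+1}^{\tau_*}$ and sufficiently close to the new $u_k$. Then (4.3b) holds, because $\langle g_k,u_k\rangle=\Omega_k$ and $\langle g_{k-1},u_k\rangle=a_{k-1}>0$. In this case the perturbation of $u_{k+1}$ exceeds that of $u_k$ by arbitrarily little, so the sum can indeed be kept small.

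*(b) The iterates.* Choose positive numbers $\sigma_k$ with

$$\sigma_{k+1}=\frac{a_k\sigma_k}{16}\quad(k\in S),\qquad\sigma_{k+1}\le\frac{\sigma_k}{16}\min_{i\le k}a_i\quad(k\notin S).\tag{4.4}$$

Since $S$ contains no consecutive integers, the $\sigma_k$ can be kept below any prescribed positive sequence. We specify this sequence in *(c)*. Set $x_k\triangleq\sum_{j\ge k}\sigma_ju_j$ and $x_\infty\triangleq0$. Then $\frac{14}{15}\sigma_k\le\|x_k\|\le\frac{16}{15}\sigma_k$, and hence

$$\|x_{k+1}\|/\|x_k\|\ge a_k/20\ge\delta\triangleq\kappa_{\tau_*}/640,\quad\forall k\in S.\tag{4.5}$$

Define the quadratic functions

$$\phi_k(x)\triangleq6\sigma_{k+1}^2+\sigma_k\langle g_k,x-x_{k+1}\rangle+\tfrac12\langle x-x_{k+1},H_{\hat\tau_k}(x-x_{k+1})\rangle.$$

We claim that

$$\phi_k(x_j)\le6\sigma_j^2\ \text{ for all }j,k,\qquad\phi_k(0)\le0.\tag{4.6}$$

For $j=k+1$ there is equality. For $j\le k$ the claim follows from $\|x_j-x_{k+1}\|\le2\sigma_j$. For $k+2\le j\le\infty$ we have

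$$\langle g_k,x_{k+1}-x_j\rangle=\sum_{k<i<j}\sigma_i\langle g_k,u_i\rangle\ge\tfrac12a_k\sigma_{k+1}.$$

Indeed, the first term is $a_k\sigma_{k+1}$. If $k+1\notin S$, the remaining terms total at most $a_k\sigma_{k+1}/15$ in absolute value. If $k+1\in S$, the second term is positive by (4.3b), and the same bound applies to the terms after it, since $k+2\notin S$. Consequently $\phi_k(x_j)\le8\sigma_{k+1}^2-\frac12a_k\sigma_k\sigma_{k+1}\le0$, which proves (4.6).

*(c) The problem.* Let $\Delta_\nu\triangleq\tau_\nu-\tau_{\nu+1}$. Divide $[0,1/2)$ into alternating *plateaus* and *gaps*, with the $\nu$th of each having length proportional to $\Delta_\nu+\nu^{-2}$. Let $[1/2,1]$ be one more plateau.

Set $\tau(t)=\tau_\nu$ on the $\nu$th plateau, $\tau(t)=\tau_*$ on $[1/2,1]$, and $\zeta(t)=0$ on all plateaus. On the $\nu$th gap set

$$\tau(t)=\tau_\nu-\Delta_\nu\chi,\qquad\zeta(t)=2\Delta_\nu\chi(1-\chi),$$

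where $\chi$ is a rescaled copy of a fixed smooth function which increases from $0$ to $1$ and is constant near the endpoints. Then $\zeta(t)\ge\operatorname{dist}(\tau(t),\Theta)$, and both functions are Lipschitz. In case *(A)* their derivatives of order $q\ge1$ on the $\nu$th gap are $O(2^{-\nu}\nu^{2q})$, so both are infinitely differentiable on $[0,1]$.

Choose smooth functions $\chi_k:[0,1]\to[0,1]$ with disjoint supports, such that $\chi_k$ is supported in the interior of the plateau of $\hat\tau_k$ and equals $1$ at some point $t_k$. We now require that $\sigma_k\le2^{-k}/\|\chi_k\|_{C^k}$. Write $\phi_k(x)=\frac12\langle x,H_{\hat\tau_k}x\rangle+A_k(x)$, where $A_k$ is affine with coefficients $O(\sigma_k)$. For a constant $C_0>0$ to be chosen, let

$$\phi(x,t)\triangleq\tfrac12\langle x,H_{\tau(t)}x\rangle+\sum_k\chi_k(t)A_k(x)-C_0\zeta(t).\tag{4.7}$$

The coefficients of the series converge in every $C^q$ norm, so $\phi$ has the asserted regularity. By (4.6), $\phi(0,t)\le0$ for all $t$, while $\phi(x,1)=\frac12\langle x,H_{\tau_*}x\rangle$. Hence $x^*=0$.

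*(d) The run.* Suppose that the algorithm has produced $x_0,\dots,x_k$. By (4.1), the updated matrices lie between $I/2$ and $2I$. Hence no reset has occurred, $B_k(t)=B_k^{\tau(t)}$, and

$$\hat\phi_k(x,t)=\phi(x,t)+\tfrac12\langle x-x_k,E_k^{\tau(t)}(x-x_k)\rangle.\tag{4.8}$$

We claim that, for all $t$,

$$\hat\phi_k(x_{k+1},t)\le6\sigma_{k+1}^2+\tfrac12\sigma_k^2\Omega_k=\hat\phi_k(x_{k+1},t_k).\tag{4.9}$$

On a plateau, $\phi(\cdot,t)$ is a convex combination of $\frac12\langle x,H_{\tau(t)}x\rangle$ and at most one $\phi_j$. There (4.9) follows from (4.6) and the definition of $\Omega_k$.

For the gaps, note that $w_k^\tau$ results from $k$ projections, each Lipschitz in $\tau$. Hence $E_k^\tau$ has Lipschitz constant $C(k+1)$ in $\tau$. At $x=x_{k+1}$, the last term of (4.8) therefore exceeds $\frac12\sigma_k^2\Omega_k$ by at most $C(k+1)4^{-k}\zeta(t)$. A sufficiently large $C_0$, independent of $k$, gives (4.9).

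The gradient of $\hat\phi_k(\cdot,t_k)$ at $x_{k+1}$ is $\sigma_kg_k-\sigma_kE_k^{\hat\tau_k}u_k=0$. Together with (4.9), this shows that $x_{k+1}$ minimizes $\hat\psi_k$. Since $\psi\le\hat\psi_k$ by (4.8), Step 2 accepts the unit step. By induction the algorithm generates $\{x_k\}$, and the theorem follows from (4.5) and Lemma 4.1. □

**Comment 4.1:** These examples satisfy Assumptions 2.1 and 3.1. Hence the restriction $n\le2$ in Theorem 3.1*(a)* is sharp. Furthermore, the exponent $1/2$ in Corollary 3.1*(a)* cannot be replaced by a smaller one valid for all $n$, even with a constant depending on the problem. □

**Comment 4.2:** The failure is also visible on grids. For the function (4.7) and $T=T_N$, the solution is again $0$. By (4.1), all steps are unit steps and there are no resets. The models are uniformly strongly convex, and by induction on $i$ they converge uniformly on bounded sets as $N\to\infty$. Thus the $i$th iterate on $T_N$ tends to $x_i$. The number of iterations with $r_i\ge\delta/2$, which is finite for each $N$ by Corollary 3.1*(b)*, therefore tends to infinity with $N$. □

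## 5. A SCALED LOCAL METHOD

The examples of Section 4 exploit matrices which overestimate the Hessians. An overestimate at any nearly active $t$ can raise the model at $x^*$. If there are no overestimates, accuracy is needed only at the finitely many points $t_j^*$ which define $\Phi$.

This suggests keeping the matrices below the Hessians. Our scaling reverses the correction step of [16], which keeps them above.

**Algorithm 5.1 (Scaled Local BFGS Method).** Apply Algorithm 2.1 with $b\le m$ and $K\ge L/m$, and with Step 2 replaced by $\lambda_i=1$. □

**Theorem 5.1:** Suppose that Assumption 2.1 holds. There is a $\rho>0$ such that, if $d_0\le\rho$, the sequence constructed by Algorithm 5.1 satisfies $\sum_ir_i^2\le C$. In particular, $x_i\to x^*$ Q-superlinearly, and $d_k\le(C/k)^{k/2}d_0$ for $k\ge1$.

**Proof:** We first show that $B_i(t)\le\phi_{xx}(x_i,t)$. This holds initially and after a reset. With $G_i$ as in the proof of Lemma 2.2 and $\gamma=e^{K\|s_i\|/2}$, we have

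$$\phi_{xx}(x_i,t)\le\gamma G_i,\qquad G_i\le\gamma\phi_{xx}(x_{i+1},t).$$

The induction step follows from (2.4). Consequently $\hat\psi_i(x^*)\le\psi^*+Ld_i^3/6$.

Suppose that $d_0+\dots+d_k\le1$, and let $i\le k$. By (2.2) and Lemma 2.2, with $\eta=0$,

$$\hat\psi_i(x_{i+1})\ge\sum_j\mu_j\hat\phi_i(x_{i+1},t_j^*)\ge\psi^*-C\Big[d_i+\sum_j\mu_j\epsilon_i(t_j^*)\Big]d_i^2.$$

By (2.6a), $cd_{i+1}^2\le\hat\psi_i(x^*)-\hat\psi_i(x_{i+1})$. Hence

$$r_i^2\le C\Big[d_i+\sum_j\mu_j\epsilon_i(t_j^*)\Big].$$

Lemma 3.1*(a)* now gives $\sum_{i\le k}r_i^2\le C_1$, with $C_1$ independent of $k$ and of $x_0$ in the unit ball about $x^*$. By the arithmetic-geometric mean inequality, $d_j\le(C_1/j)^{j/2}d_0$ for $1\le j\le k+1$. Choose

$$\rho\triangleq\Big[1+\sum_{j\ge1}(C_1/j)^{j/2}\Big]^{-1}.$$

Then $d_0+\dots+d_{k+1}\le1$, and induction on $k$ completes the proof. □

**Comment 5.1:** If $\phi$ is quadratic in $x$, we may take $K=0$. On the problems of Theorem 4.1, the unscaled unit step method is therefore locally Q-superlinear when started with $B_0=(1-\varepsilon)I$. □

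## 6. CONCLUSION

For uniformly strongly convex semi-infinite minimax problems, replacing each Hessian in the method of [13] by a BFGS matrix preserves the guarantee of Q-superlinear convergence exactly when there are at most two variables. In higher dimensions the error of each matrix along the steps still tends to zero, but not uniformly in $t$. When the Hessians are Lipschitz in $t$, the first $k$ iterations can distinguish indices only at a resolution of order $k^{-1/2}$, and this limits the number of slow iterations to $O(\sqrt k)$.

Several questions remain open. We have not determined the best exponent for a fixed $n\ge3$, and our examples with polynomially many slow iterations are only Lipschitz in $t$. The remedy of Section 5 is local and requires bounds on $m$ and $L$. Finally, our results concern fixed index sets and exact subproblems; we have not treated the progressive discretization used in [13].
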